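# On Proper Learnability Beyond P/Poly

Claude

*Autonomous unpublished manuscript*

## Abstract

Known hardness results for learning NP/poly, PSPACE/poly and EXP/poly require the learner to output an ordinary circuit. We ask what happens if it may output a circuit of the same kind as the target. Memorizing the sample then learns PSPACE/poly and EXP/poly, with hypotheses of size $\mathrm{poly}(s)/\varepsilon$ for target size $s$ and error $\varepsilon$. Call a polynomial-time learner *concise* if it achieves size $\mathrm{poly}(s)/\varepsilon^{\alpha}$ for some $\alpha<1$, in any representation, even an uncomputable one. We prove three results.

1. (From Concise Learning to Zero Knowledge) For every class closed under exceptions, a concise PAC-learner yields one whose hypotheses make a single query to SZK. Moreover, NP/poly has no concise PAC-learner unless the Polynomial Hierarchy collapses.
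2. (Uniform Collapses) Let $\mathcal C$ be PSPACE or EXP. A concise learner for $\mathcal C/\mathsf{poly}$ implies $\mathcal C=\mathsf{BPP}^{\mathsf{SZK}}=\mathsf{AM}$, whether it uses uniform random examples or is distribution-free with membership queries.
3. (Failure of Robustness) Unconditionally, PSPACE/poly and EXP/poly are properly learnable over the uniform distribution with membership queries, with hypotheses of size $\mathrm{poly}(s)$.

**Keywords and phrases** Proper Learning, Oracle Circuit Classes, Statistical Zero Knowledge, Instance Compression

## 1 Introduction

Is a concept that is hard to compute also hard to identify? For $\mathcal C\in\{\mathsf{PSPACE},\mathsf{EXP}\}$, Rajgopal and Santhanam [27] proved that $\mathcal C/\mathsf{poly}$ is learnable in polynomial time exactly when $\mathcal C=\mathsf{BPP}$. Their equivalence is robust. It holds with or without membership queries, and over the uniform distribution or over all distributions. For NP/poly, a theorem of Schapire [29] shows that distribution-free learnability implies $\mathsf{NP}\subseteq\mathsf{P/poly}$.

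In these results the hypothesis must be an ordinary circuit. If the classes are as hard as we believe, the learner fails because it has nothing suitable to output. We study the *proper* version of the problem, where this obstacle disappears. Given examples of a small nondeterministic or PSPACE-oracle circuit, can we efficiently find a small circuit of the same kind that approximates it?

Some bound on size is needed. It is folklore that a learner with unrestricted hypotheses can output its sample and leave the search to whoever evaluates the hypothesis [20] (see also [5, 14]). This takes $\mathrm{poly}(s)/\varepsilon$ bits, and for PSPACE/poly and EXP/poly it is a proper learner (Proposition 4.1). So the question is whether an efficient learner can do better than memorization.

We call a polynomial-time learner **concise** if its output has length at most $s^c\varepsilon^{-\alpha}$, for constants $c$ and $\alpha<1$. The map from outputs to functions is fixed but arbitrary. Any learner that outputs a concept of size $\mathrm{poly}(s)$ is concise. By boosting [29], every ordinary distribution-free learner can also be made concise.

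The difficulty in proving hardness is that a reduction cannot run the hypothesis. It cannot test it, boost it, or use it to label new examples. We obtain information from the *distribution* of the learner's output instead. Definitions and the results we quote are in Appendix A.

### 1.1 From Concise Learning to Zero Knowledge

Let SD be Statistical Difference, the complete promise problem for statistical zero knowledge [28]. A class is *closed under exceptions* if changing a concept at one point increases its size at most polynomially (cf. [7]).

▶ **Theorem 1.1.** *Let $\mathcal F$ be closed under exceptions, and suppose it has a concise distribution-free learner using random examples. Then:*

1. *$\mathcal F$ has a polynomial-time distribution-free learner, using random examples and no oracle, whose hypotheses are circuits with a single SD gate.*
2. *Every language whose slices are polynomial-size concepts of $\mathcal F$ is in $\mathsf{SZK/poly}$.*

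The second item is the counterpart of Schapire's theorem for hypotheses that cannot be evaluated.

▶ **Corollary 1.2.** *If nondeterministic circuits have a concise distribution-free learner using random examples, then $\mathsf{coNP}\subseteq\mathsf{NP/poly}$ and PH collapses to the third level. In particular, this applies to proper learning with any polynomial blow-up in size.*

The SD gate in Theorem 1.1 cannot be removed, under a standard assumption.

▶ **Proposition 1.3.** *There is a class, closed under exceptions, that has a concise distribution-free learner using random examples but is not PAC-learnable by ordinary circuits under the Quadratic Residuosity assumption.*

These results relate to earlier work as follows.

- Hirahara [16] proved that it is NP-hard to approximate the size of the shortest program fitting a distribution. The factor there is sub-polynomial, and passing from such a decision problem to learning requires testing the hypothesis.
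- The closest work on identification concerns quantum learning [14, 25]. Molteni, Marshall and Dunjko [25] show that classically identifying concepts from certain BQP classes puts BQP, heuristically, in a low level of PH. Their hypotheses come from the concept class, and they impose further conditions on the learner and the class. Now take any $L\in\mathsf{BQP}$, together with lists of exceptions. A quantum learner can simply output the exceptions it sees. By Theorem 1.1, a classical concise learner with *any* hypothesis class puts $L$ in SZK/poly. This conclusion is non-uniform, so it is formally incomparable with theirs.

### 1.2 Uniform Collapses from Concise Learning

For PSPACE and EXP we can remove the advice. We can also handle learners that only work over the uniform distribution, as well as distribution-free learners that make queries.

▶ **Theorem 1.4.** *Let $\mathcal C\in\{\mathsf{PSPACE},\mathsf{EXP}\}$. Suppose $\mathcal C/\mathsf{poly}$ has a concise learner in either of the following models:*

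1. *over the uniform distribution, using random examples;*
2. *distribution-free, using random examples and membership queries.*

*Then $\mathcal C=\mathsf{BPP}^{\mathsf{SZK}}=\mathsf{AM}=\mathsf{coAM}$.*

This gives a version of the equivalence in [27] in which SZK accounts for the cost of evaluation.

▶ **Corollary 1.5.** *Let $\mathcal C\in\{\mathsf{PSPACE},\mathsf{EXP}\}$. Then $\mathcal C=\mathsf{BPP}$ if and only if SD is in promise-BPP and $\mathcal C/\mathsf{poly}$ has a concise proper learner using uniform random examples.*

**Overview of the techniques.** A map from $t$ independent inputs to far fewer than $t$ bits is almost independent of a typical input. So planting a correctly labelled example among many others barely changes the output distribution of a concise learner. Planting it with the wrong label must change that distribution, since the hypothesis has to follow the label. An SD query tells the two cases apart.

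Over the uniform distribution a single point carries no weight. We therefore take $t$ copies of the target and negate one whole copy. This gives a weak predictor, which we amplify with an XOR lemma. The resulting hypotheses can be evaluated with an SD oracle, so the bootstrapping argument of [17, 30, 21, 27] applies.

To disable membership queries we authenticate the examples, as Angluin and Kharitonov [3] did with signatures. We have no cryptographic assumption available, so we derive the tags from the target itself, using the Nisan–Wigderson generator [26]. If the learner forges a tag, then reconstruction lets us learn the target. If it does not, its queries can be simulated.

### 1.3 Failure of Robustness

Theorem 1.4 covers three of the four standard models. In the fourth, learning is possible.

▶ **Theorem 1.6.** *PSPACE/poly and EXP/poly are properly learnable in polynomial time over the uniform distribution with non-adaptive membership queries. The hypotheses have size $\mathrm{poly}(s)$, independent of $\varepsilon$.*

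Thus the four models, which are equivalent for ordinary hypotheses [27], behave as follows for concise proper learning of $\mathcal C/\mathsf{poly}$.

| | Random examples | With membership queries |
|---|---|---|
| Uniform distribution | impossible unless $\mathcal C=\mathsf{AM}$ | **possible** |
| Distribution-free | impossible unless $\mathcal C=\mathsf{AM}$ | impossible unless $\mathcal C=\mathsf{AM}$ |

The condition $\alpha<1$ is optimal in the three negative entries, since memorization achieves $\alpha=1$.

### 1.4 Further Discussion

**Connections to Instance Compression.** An efficient encoder with an unbounded decoder is the setting of instance compression [15, 13]. Drucker [11] (see also [10]) showed that compressing the AND of many instances gives non-uniform zero-knowledge proofs. Lemma 2.1 is a form of his distributional stability lemma, and the minimax step in Theorem 1.1 is also his. His theorem does not apply directly, because a hypothesis need not reveal whether the sample contained an exception. Our contribution is the reductions from prediction to concise learning. Apart from the minimax step, they use labelled examples in place of advice, and this is what allows a uniform collapse.

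**Open Questions.** We do not know a converse to Theorem 1.4, or whether the three hard models are equivalent to each other. Can the collapse be improved to $\mathsf{PSPACE}=\mathsf{SZK}$? Does Corollary 1.2 hold for learners with membership queries? Our tags rely on average-case hardness, which for NP is not known to follow from worst-case hardness.

## 2 From Concise Learning to Zero Knowledge

Let $R:\Omega^t\to\{0,1\}^{\ell}$ be a randomized map, with $\ell\ge1$. A *pool* is a list $W\in\Omega^K$. For a pool $W$ and $z\in\Omega$ we define two distributions.

- $Q_W$: pick $j\in[t]$ and entries $z_1,\dots,z_t$ of $W$, uniformly and independently, and output $(j,R(z_1,\dots,z_t))$.
- $Q_{W,z}$: do the same, but replace $z_j$ by $z$.

We always take $t$ and $K$ to be powers of two. If $R$ is a circuit, then circuits sampling these distributions can be built efficiently from $R$, $W$ and $z$.

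▶ **Lemma 2.1** (after [11]). *Let $0<\eta<1$, $\ell\le\eta^2t$ and $K\ge t^2/\eta$. For every distribution $P$ on $\Omega$, and independent $W\sim P^K$ and $z\sim P$,*
$$\mathbb E\,\Delta(Q_W,Q_{W,z})\le2\eta .$$

**Proof.** Generate $(W,z)$ by drawing $W^+\sim P^{K+1}$ and removing its entry $z$ at a uniform position $a$. The probability that $t$ uniform positions in $W^+$ include $a$ is at most $t/K$. So replacing $W$ by $W^+$ in both distributions changes their distance by at most $2t/K\le\eta$.

Fix $W^+$. Let $I_1,\dots,I_t$ be the positions drawn by $Q_{W^+}$, and let $Y$ be the output of $R$. The positions are independent, so $\sum_j I(I_j;Y)\le I(I_1,\dots,I_t;Y)\le\ell$. The inequalities of Pinsker and Jensen give
$$\mathbb E_a\,\Delta(Q_{W^+},Q_{W^+,z})=\mathbb E_{j,a}\,\Delta\big(Y,(Y\mid I_j=a)\big)\le\sqrt{\ell/t}\le\eta. \qquad ◀$$

**Proof of Theorem 1.1.** Let $A$ be the concise learner and let $f$ be a concept of size at most $s$. Let $s'=\mathrm{poly}(s)$ bound the size of $f$ and of every function that differs from $f$ at one point. Given $\eta$, let $t$ be the least power of two such that
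$$\ell:=\lfloor (s')^c(3t)^{\alpha}\rfloor+1\le\eta^2t, \tag{1}$$
and let $K$ be the least power of two with $K\ge t^2/\eta$. Since $\alpha<1$, both are $\mathrm{poly}(s,1/\eta)$.

The map $R$ takes a list of $t$ labelled points. It runs $A$ with size bound $s'$ and error $1/(3t)$, on examples drawn uniformly from the list. It pads the output reversibly to $\ell$ bits. For a pool $W$ labelled by $f$, put
$$d(W,x)=\Delta(Q_W,Q_{W,(x,f(x))}).$$

Suppose $x$ does not occur in $W$, and let $b\in\{\pm1\}$. Every list formed by $Q_{W,(x,b)}$ is consistent with a concept of size at most $s'$, and gives $x$ weight $1/t$. So the hypothesis takes the value $b$ at $x$ with probability at least $2/3$. Hence $Q_{W,(x,+1)}$ and $Q_{W,(x,-1)}$ are at distance at least $1/3$, and
$$\Delta(Q_W,Q_{W,(x,-f(x))})\ge 1/3-d(W,x). \tag{2}$$

For the first item, take $\eta=\varepsilon/1200$ and draw a pool $W$ of examples. On input $x$, the hypothesis looks up the label if $x$ occurs in $W$. Otherwise it outputs $-1$ exactly when the SD gate accepts $(Q_W,Q_{W,(x,+1)})$. By (2), it is correct whenever $d(W,x)\le1/200$. By Lemma 2.1 and Markov's inequality, its expected error is at most $400\eta=\varepsilon/3$. So its error is at most $\varepsilon$ with probability at least $2/3$.

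For the second item, let $f$ be the $n$-th slice of the language and take $\eta=10^{-3}$. By Lemma 2.1, for every distribution on $x$ there is a correctly labelled pool with $\mathbb E_x\,d(W,x)\le2\eta$. The minimax theorem gives a distribution on such pools with $\mathbb E_W\,d(W,x)\le2\eta$ for every $x$. By Hoeffding's inequality and a union bound, there are $r=O(n)$ pools $W_1,\dots,W_r$, with $r$ a power of two, such that $\mathbb E_i\,d(W_i,x)\le3\eta$ for every $x$. These pools are the advice.

Inputs occurring in a pool are decided by lookup. Any other $x$ is mapped to the pair of distributions $(i,Q_{W_i})$ and $(i,Q_{W_i,(x,+1)})$, where $i\in[r]$ is uniform. If $f(x)=+1$, their distance is at most $3\eta<1/200$. If $f(x)=-1$, it is at least $1/3-3\eta>1/10$ by (2). ◀

**Proof of Corollary 1.2.** Nondeterministic circuits are closed under exceptions. So $\mathsf{SAT}\in\mathsf{SZK/poly}\subseteq\mathsf{coNP/poly}$, and PH collapses by Theorem A.3. ◀

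The next proof uses the homomorphic trick from the private information retrieval scheme of [22].

**Proof of Proposition 1.3.** Inputs are pairs of $(n/2)$-bit integers. For a Blum integer $N$, let $J_N$ be the group of residues with Jacobi symbol $+1$. Let $\chi_N$ be $-1$ exactly on the pairs $(N,a)$ where $a\in J_N$ is a non-square. A concept is some $\chi_N$ changed at $e$ points, and its size is $(e+1)n$.

Given $N$, we can generate the examples $((N,br^2\bmod N),b)$, for a random sign $b$ and a random unit $r$. So a learner that outputs ordinary circuits decides quadratic residuosity, as in [19].

The concise learner draws $\mathrm{poly}(s)/\varepsilon$ examples and removes repetitions. If at most $2s$ have label $-1$, it lists them, and the hypothesis is $-1$ exactly there. Otherwise most of these examples have first coordinate $N$, which reveals $N$. The sampled exceptions outside $\{N\}\times J_N$ are then recognizable by their label $-1$, and the learner lists them.

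View each sample point $z=(N,a)$ with $a\in J_N$ as an element of $\mathrm{GF}(2^n)$. Let $\kappa(z)=(1,z,\dots,z^{2s-1})$, written as $2sn$ bits. For each bit position, consider the sample points whose vector has a 1 there. The learner outputs $N$ and, for each position, the product of these residues modulo $N$ and the product of their labels.

The decoder factors $N$. The quadratic character is multiplicative on $J_N$, so each pair of products gives the parity of the number of exceptions involved. The decoder thus knows the sum of $\kappa(z)$ over the sampled exceptions in $\{N\}\times J_N$. Any $2s$ of these vectors are linearly independent, so the sum determines the exceptions. The resulting hypothesis is consistent with the sample and has length $\mathrm{poly}(s)$, so Occam's razor applies. ◀

## 3 Uniform Collapses from Concise Learning

The main step holds for circuits with any oracle, including the empty one.

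▶ **Theorem 3.1.** *Let $B$ be any language.*

1. *If $\mathsf{SIZE}^B$ has a concise learner using uniform random examples, then it has an SD-learner using uniform random examples.*
2. *If $\mathsf{SIZE}^B$ has a concise distribution-free learner with membership queries, then it has an SD-learner over the uniform distribution with membership queries.*

Fix an oracle $O$ solving SD, a target $f$ of size at most $s$ on $n$ bits, and an error $\varepsilon$. Put
$$\lambda=s+1/\varepsilon+\lambda_0,\qquad k=8\lambda/\varepsilon,\qquad v=kn,\qquad g(x_1,\dots,x_k)=\prod_i f(x_i).$$
We will define finitely many quantities bounded by fixed polynomials in $\lambda$. The constant $\lambda_0$ is chosen so that all of them are below $2^{\lambda}$. Note that uniform examples of $f$ give uniform examples of $g$.

For $p:\{0,1\}^v\to\{-1,0,1\}$, write $\mathrm{cor}(p)=\mathbb E_x[p(x)g(x)]$. A *$\gamma$-sampler* is a $\mathrm{poly}(\lambda)$-time procedure that outputs an $O$-oracle circuit $p$ such that $\mathrm{cor}(p)\ge\gamma$ with probability at least $\gamma$. Since $\mathrm{cor}(p)\le1$, it suffices that $\mathbb E\,\mathrm{cor}(p)\ge2\gamma$.

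We first show that a sampler is enough. The argument is Levin's proof of the XOR lemma [23], carried out with labelled examples (compare [8]).

▶ **Lemma 3.2.** *Suppose we have $O$, uniform examples of $f$, and a $\gamma$-sampler with $\gamma=1/\mathrm{poly}(\lambda)$. Then in time $\mathrm{poly}(\lambda)$ we can find, with probability at least $2/3$, an $O$-oracle circuit with error at most $\varepsilon$ for $f$.*

**Proof.** We choose all sample sizes so that the failure probabilities sum to at most $1/3$. Run the sampler $O(1/\gamma)$ times, estimate each correlation to within $\gamma/4$, and keep the best circuit $p$. Then $\mathrm{cor}(p)\ge\mu:=\gamma/2>2^{-\lambda}$. Put $\delta=\varepsilon/2$ and $\beta=\delta\mu/8$.

For a prefix $u=(x_1,\dots,x_i)$, let $V(u)$ be the average of $pg$ over all extensions of $u$. We grow a prefix of labelled examples in $k$ stages, starting from the empty prefix.

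The quantity $f(x)V(u,x)$ is an average of values of $p$ multiplied by labels of the other $k-1$ coordinates. So hardwiring $O((n+\log k)/\beta^2)$ random labelled suffixes gives an $O$-oracle circuit $a_u$ with
$$|a_u(x)-f(x)V(u,x)|\le\beta\quad\text{for all }x.$$
Record the candidate $h_u=\mathrm{sign}(a_u)$. Then draw $O(\log k/(\delta\mu))$ fresh examples, and extend $u$ by the one that maximizes $f(x)a_u(x)$.

Suppose that $V(u)=\nu\ge\mu$ and that $h_u$ has error above $\delta$. Wherever $h_u$ errs, we have $V(u,x)\le\beta$. Let $\theta$ be the fraction of $x$ with $V(u,x)\ge(1+\delta/2)\nu$. Then
$$\nu=\mathbb E_xV(u,x)\le\theta+\delta\beta+(1-\delta)(1+\delta/2)\nu,$$
which gives $\theta\ge\delta\mu/4$. So the fresh examples include such an $x$, and the new prefix has value at least $(1+\delta/2)\nu-2\beta\ge(1+\varepsilon/8)\nu$.

If all $k$ candidates had error above $\delta$, the final value would be at least $(1+\varepsilon/8)^k\mu\ge2^{\lambda}\mu>1$, which is impossible. So some candidate has error at most $\varepsilon/2$. Estimate all their errors to within $\varepsilon/4$ and output the best. ◀

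A *block* is a list of $m$ labelled points of $\{0,1\}^v$. Let $P$ be the distribution of a block of independent uniform examples of $g$. Write $\overline Z$ for the block $Z$ with all labels negated. From now on, $\eta=10^{-5}$.

Let $R$ be a randomized circuit, without oracle gates, that maps $t$ blocks to $\ell\le\eta^2t$ bits. We call $R$ a *flip detector* if there is a set $G$ such that
$$\Pr[R(Z_1,\dots,Z_t)\in G]-\Pr[R(Z_1,\dots,\overline{Z_j},\dots,Z_t)\in G]\ge1/4,$$
where the $Z_i\sim P$ are independent and $j\in[t]$ is uniform. Membership in $G$ need not be easy to decide.

▶ **Lemma 3.3.** *A flip detector of size $\mathrm{poly}(\lambda)$, together with uniform examples of $g$, gives a $1/(16m)$-sampler.*

**Proof.** Let $K$ be the least power of two with $K\ge t^2/\eta$, and draw a pool $W\sim P^K$. For a block $Z$, let $T_W(Z)\in\{0,1\}$ be the answer of $O$ on $(Q_W,Q_{W,Z})$. Let $Z\sim P$ be independent of $W$. Lemma 2.1 and Markov's inequality give $\mathbb E\,T_W(Z)\le400\eta$.

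The $t$ positions drawn from the pool are distinct except with probability at most $t^2/K\le\eta$. When they are distinct, the selected blocks are independent samples from $P$. Considering the event that the output of $R$ lies in $G$, we get
$$\mathbb E\,\Delta(Q_W,Q_{W,\overline Z})\ge1/4-2\eta .$$
This distance is therefore at least $1/10$ with probability at least $1/4-2\eta-1/10$. It follows that
$$\mathbb E\,T_W(\overline Z)-\mathbb E\,T_W(Z)\ge1/8. \tag{3}$$

The sampler draws $W$, $Z$ and a uniform $r\in[m]$. Let $Z[x,b]$ be $Z$ with its first $r-1$ labels negated and its $r$-th entry replaced by $(x,b)$. The sampler outputs the circuit
$$p(x)=T_W(Z[x,-1])-T_W(Z[x,+1]).$$
Then $p(x)g(x)=T_W(Z[x,-g(x)])-T_W(Z[x,g(x)])$. For uniform $x$, these two blocks are distributed as $P$ with the first $r$ and the first $r-1$ labels negated, respectively. The average over $r$ telescopes, so (3) gives $\mathbb E\,\mathrm{cor}(p)\ge1/(8m)$. ◀

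**Proof of Theorem 3.1, first item.** For $j\in\{0,\dots,t\}$, define $F_j$ on $[t]\times\{0,1\}^v$ by
$$F_j(i,x)=\begin{cases}-g(x)&\text{if }i=j,\\ g(x)&\text{otherwise.}\end{cases}$$
There is a bound $s'=\mathrm{poly}(\lambda)$ on the sizes of these concepts that is valid for all $t\le2^{\lambda}$. Choose $t=\mathrm{poly}(\lambda)$ and $\ell$ by (1). Let $m$ bound the running time of the concise learner $A$ with size bound $s'$ and error $1/(3t)$.

The circuit $R$ forms $m$ examples as follows. For each $r\in[m]$, it picks a uniform $i\in[t]$, reads the $r$-th entry $(x,y)$ of $Z_i$, and forms $((i,x),y)$. It then runs $A$ on these examples and pads the output to $\ell$ bits.

On independent blocks from $P$, the learner receives independent uniform examples of $F_0$. If block $j$ is negated, it receives independent uniform examples of $F_j$. Let $G$ be the set of hypotheses within distance $1/(3t)$ of $F_0$. For $j\ge1$, the concept $F_j$ is at distance $1/t$ from $F_0$, so no accurate hypothesis for $F_j$ lies in $G$. The gap is therefore at least $2/3-1/3$, and $R$ is a flip detector. Now apply Lemmas 3.3 and 3.2. ◀

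**Proof of Theorem 3.1, second item.** By Lemma 3.2, it suffices to build a sampler using membership queries to $f$.

*The tags.* Write $w=(i,x)$ for inputs of $F_j$. Let $H$ be a random affine map over $\mathrm{GF}(2)$ from these inputs to $\{0,1\}^d$. Let $\tau$ be a table of $\Lambda=\lambda2^d$ bits, viewed as $2^d$ words of length $\lambda$. Define $\mathrm{tag}(w)$ to be the word at position $H(w)$. Put
$$\widehat F_j(w,\sigma)=\begin{cases}F_j(w)&\text{if }\sigma=\mathrm{tag}(w),\\+1&\text{otherwise,}\end{cases}$$
and let $D$ be the distribution of $(w,\mathrm{tag}(w))$ for uniform $w$.

We generate $\tau$ as in [26]. Take a field $\mathbb F$ of characteristic two with $v\le|\mathbb F|<2v$, and a subset $U\subseteq\mathbb F$ of size $v$. For $a\in[\Lambda]$, let $\pi_a$ be the polynomial whose coefficients are the binary digits of $a-1$, and let $S_a=\{(u,\pi_a(u)):u\in U\}$. Two of these sets share at most $\log\Lambda$ elements. For a seed $\rho\in\{0,1\}^{\mathbb F\times\mathbb F}$, let $\mathrm{NW}(\rho)$ be the table whose $a$-th bit is $g(\rho|_{S_a})$.

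When $\tau=\mathrm{NW}(\rho)$, the concepts $\widehat F_j$ have size at most some $s'=\mathrm{poly}(\lambda)$, valid for all $t,\Lambda\le2^{\lambda}$. Fix $s'$ first. Then choose $t$, $\ell$ and $m$ as in the first item, and finally put $d=\lceil\log(400m^2)\rceil$. Thus $\Lambda=\mathrm{poly}(\lambda)$.

*The simulation.* The circuit $R_{H,\tau}$ has $H$ and $\tau$ hardwired. It forms $m$ examples as before, appends their tags, and runs $A$. It answers a membership query at one of these $m$ points with that point's label, and answers every other query with $+1$.

Say that $A$ *forges* if it queries $(w,\mathrm{tag}(w))$ for some $w$ outside the sample. Until $A$ forges, the run is a faithful run on the appropriate $\widehat F_j$ under $D$.

Let $\Phi(\tau)$ be the following randomized test. Choose $H$ and $t$ independent blocks from $P$. With probability $1/2$, negate a uniformly chosen block. Run $R_{H,\tau}$ and output 1 if $A$ forges. Once the random choices are fixed, including the blocks, $\Phi$ is an ordinary circuit of size $\mathrm{poly}(\lambda)$.

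We claim that $\Pr[\Phi(\tau)=1]\le1/100$ for uniform $\tau$. Consider an ideal run in which the distinct sample points get independent uniform tags, without reference to $H$. Its examples and queries involve at most $2m$ points $w$. An independent $H$ is injective on these points except with probability at most $2m^2/2^d\le1/200$.

If $H$ is injective on the sample, write the chosen tags into $\tau$ and fill the other words uniformly. Otherwise choose $\tau$ afresh. In both cases $\tau$ is uniform and independent of the other random choices of $\Phi$. When $H$ is injective on all the points involved, the real run equals the ideal run, and the tag of each new queried point is uniform and independent of that run. So the forging probability is at most $1/200+m2^{-\lambda}\le1/100$, as claimed.

*Case 1: $\Pr[\Phi(\mathrm{NW}(\rho))=1]\ge1/50$ for uniform $\rho$.* Then $\Phi$ distinguishes $\mathrm{NW}(\rho)$ from a uniform table with advantage at least $1/100$. Choose at random an index $a\in[\Lambda]$, the bits of $\rho$ outside $S_a$, a suffix of $\Lambda-a$ bits, and the random choices of $\Phi$. Given $x$, set $\rho|_{S_a}=x$. Let $\tau^{x,b}$ consist of the first $a-1$ bits of $\mathrm{NW}(\rho)$, then $b$, then the suffix. Output
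$$p(x)=\Phi(\tau^{x,+1})-\Phi(\tau^{x,-1}).$$
Each of the first $a-1$ bits depends on at most $\log\Lambda$ bits of $x$, so it can be tabulated with membership queries to $f$. We have
$$p(x)g(x)=2\big(\Phi(\tau^{x,g(x)})-\mathbb E_b\,\Phi(\tau^{x,b})\big).$$
The average over $a$ telescopes and gives $\mathbb E\,\mathrm{cor}(p)\ge1/(50\Lambda)$. So this is a $1/(100\Lambda)$-sampler.

*Case 2: $\Pr[\Phi(\mathrm{NW}(\rho))=1]<1/50$.* Choose $H$ and $\rho$ at random, and compute $\tau=\mathrm{NW}(\rho)$ with membership queries. For this choice, let $\varphi_0$ and $\varphi_1$ be the forging probabilities without and with a negated block. Their sum has expectation below $1/25$. So $\varphi_0+\varphi_1\le1/12$ with probability at least $1/2$.

Let $G$ be the set of hypotheses within distance $1/(3t)$ of $\widehat F_0$ under $D$. As in the first item, the gap of $R_{H,\tau}$ is at least $1/3-\varphi_0-\varphi_1$. So $R_{H,\tau}$ is a flip detector with probability at least $1/2$, and Lemma 3.3 gives a $1/(32m)$-sampler.

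Choosing between the two procedures by a coin toss gives a $1/(200\Lambda)$-sampler in either case. ◀

**Proof of Theorem 1.4.** Under either assumption, Theorem 3.1 gives an SD-learner for $\mathcal C/\mathsf{poly}$ over the uniform distribution with membership queries. Let $f^*$ be the PSPACE-complete function of Theorem A.2, and let $O$ solve SD. On an input of length $N$, we build $O$-oracle circuits $C_1,\dots,C_N$ such that $C_n$ computes $f^*_n$. For constant $n$ we use a table.

Given $C_{n-1}$, downward self-reducibility lets us answer membership queries to $f^*_n$. Run the SD-learner $O(\log N)$ times and test its hypotheses. Except with probability $1/(10N)$, this gives a circuit accurate enough for the self-corrector. Reduce the self-corrector's error to $2^{-N}/(10N)$ and fix its coins at random. The resulting circuit $C_n$ is correct on all inputs, except with probability $1/(10N)$.

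The learner uses $C_{n-1}$ only as an oracle. So a fixed polynomial in $N$ bounds the size of every $C_n$, and the whole construction takes polynomial time. It fails with probability at most $1/5$. With Theorem A.1, we get
$$\mathsf{PSPACE}\subseteq\mathsf{BPP}^{\mathsf{SZK}}\subseteq\mathsf{AM}\cap\mathsf{coAM}.$$
Since AM and coAM are contained in PSPACE, all these classes are equal.

If $\mathcal C=\mathsf{EXP}$, we must also show that $\mathsf{EXP}=\mathsf{PSPACE}$. Statistical distance can be computed exactly in polynomial space, so we may take $O\in\mathsf{PSPACE}$. Apply the SD-learner to the EXP-complete function of Theorem A.2, and self-correct as above. This shows that the function has polynomial-size $O$-oracle circuits. Hence $\mathsf{EXP}\subseteq\mathsf{PSPACE/poly}$, and Theorem A.3 applies. ◀

**Proof of Corollary 1.5.** Suppose $\mathcal C=\mathsf{BPP}$. Then SD is in promise-BPP, and every concept of size $s$ has an ordinary circuit of size $\mathrm{poly}(s)$. Since $\mathsf{NP}\subseteq\mathsf{BPP}$, we can find a circuit of this size consistent with a sample. Occam's razor gives a concise proper learner.

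Conversely, the learner gives $\mathcal C=\mathsf{BPP}^{\mathsf{SZK}}$ by Theorem 1.4. Amplify the algorithm for SD so that, with independent coins for each instance, it is correct on all promised instances of the relevant lengths with high probability. Use it as the oracle, storing the answers to repeated queries. This shows $\mathsf{BPP}^{\mathsf{SZK}}=\mathsf{BPP}$. ◀

## 4 Failure of Robustness

We first record what memorization achieves.

▶ **Proposition 4.1** (folklore). *Every concept class has a distribution-free learner using random examples, in some representation, with hypotheses of length $\mathrm{poly}(s)/\varepsilon$. For PSPACE/poly and EXP/poly, the learner can be made proper.*

**Proof.** Output $O(s/\varepsilon)$ examples, with repetitions removed. They represent the first concept of size at most $s$ that is consistent with them, and this concept is accurate by Occam's razor. For the two oracle classes, it can be found and evaluated in space $\mathrm{poly}(s)$ and time $2^{\mathrm{poly}(s)}$, respectively. So it is computed by one oracle gate with the sample hardwired. ◀

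With membership queries, the learner can choose points that have a short description and store only a fingerprint of their labels. Describing an object to a powerful decoder by a fingerprint is a standard idea (see, e.g., [9]).

**Proof of Theorem 1.6.** We will exclude every concept at distance *at least* $\varepsilon$ from the target, so we may assume $\varepsilon\ge2^{-n}$. Let $\mathbb F=\mathrm{GF}(2^{n+2})$ and $M=2/\varepsilon\le|\mathbb F|/2$. Let $e_0,\dots,e_{M-1}$ be the first $M$ elements of $\mathbb F$. For a seed $\omega=(a,b,y,r)\in\mathbb F^4$, let $x_u$ be the first $n$ bits of $a+be_u$. Define
$$T_\omega(f)=\Big\langle r,\sum_{u\,:\,f(x_u)=-1}y^u\Big\rangle,$$
where the inner product is taken over $\mathrm{GF}(2)$.

Suppose $f$ and $f'$ are at distance at least $\varepsilon$. The points $x_u$ are uniform and pairwise independent. By Chebyshev's inequality, $f$ and $f'$ differ on one of them with probability at least $1/2$. In that case the two sums differ by a non-zero polynomial in $y$ of degree below $M$, which is non-zero at $y$ with probability at least $1/2$. The inner product then detects the difference with probability $1/2$. So $T_\omega(f)\ne T_\omega(f')$ for at least $1/8$ of the seeds.

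The learner takes a random walk $\omega_1,\dots,\omega_N$ with $N=16(s+3)$ on the expander of Theorem A.4, with vertex set $\mathbb F^4$. It computes the bits $T_{\omega_i}(f)$ using $NM$ non-adaptive queries. The walk, these bits and the numbers $n,s,M$ take $O(s)$ bits in total. They represent the first concept of size at most $s$ that gives the same $N$ bits.

Such a concept exists, since $f$ is one. The probability that some concept at distance at least $\varepsilon$ gives the same bits is at most $2^{s+1}(15/16)^N\le1/4$.

Finally, the concept can be found and evaluated by looping over all descriptions and all pairs $(i,u)$. This takes space $\mathrm{poly}(s)$ for PSPACE-oracle circuits and time $2^{\mathrm{poly}(s)}$ for EXP-oracle circuits. The learner therefore outputs one oracle gate of size $\mathrm{poly}(s)$, with the $O(s)$ bits hardwired. ◀

## A Preliminaries

Boolean functions take values in $\{\pm1\}$, and we identify bits with signs when convenient. A language is identified with the function that is $-1$ on its members. Its $n$-th *slice* is its restriction to $\{0,1\}^n$. Logarithms are to base two, and $\Delta$ denotes statistical distance.

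### A.1 Concepts and Learners

A concept class assigns binary descriptions to functions on $\{0,1\}^n$. The *size* of a concept is the length of its shortest description, so there are fewer than $2^{s+1}$ concepts of size at most $s$. We assume that $s\ge\max(n,2)$ and that $1/\varepsilon$ is an integer.

$\mathsf{SIZE}^B$ is the class of circuits with oracle gates for $B$. As a concept class, NP/poly means nondeterministic circuits. PSPACE/poly and EXP/poly mean $\mathsf{SIZE}^B$, where $B$ is the complete language of triples $(M,y,1^S)$ such that $M$ accepts $y$ in work space $S$ or in time $2^S$, respectively.

A *representation* is any fixed map from strings to Boolean functions. A *learner* receives $n,s,\varepsilon$ and examples $(x,f(x))$ with $x\sim D$, where $f$ has size at most $s$. It may also have membership queries to $f$. It runs in time $\mathrm{poly}(s,1/\varepsilon)$. With probability at least $2/3$, it outputs a string representing a function with error at most $\varepsilon$ under $D$.

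The learner is *distribution-free* if it works for every $D$, and *proper* if its output is a description in the concept class. By clocking and truncating, we assume that its bounds on time and output length hold on all inputs.

We use *Occam's razor* [6] in the following form. With probability at least $2/3$, every hypothesis of length at most $\ell$ that is consistent with $O(\ell/\varepsilon)$ random examples has error at most $\varepsilon$.

### A.2 Statistical Difference

An instance of SD is a pair of circuits sampling distributions $Q$ and $Q'$. It is a YES instance if $\Delta(Q,Q')\ge1/10$, and a NO instance if $\Delta(Q,Q')\le1/200$. A language $O$ *solves* SD if it contains every YES instance and no NO instance.

$\mathsf{SZK/poly}$ consists of the languages that many-one reduce to SD by polynomial-size circuits. $\mathsf{BPP}^{\mathsf{SZK}}$ consists of the languages decided by a probabilistic polynomial-time oracle machine that is correct for every $O$ solving SD.

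An *SD-learner* is a polynomial-time oracle algorithm that outputs oracle circuits. It must be a correct learner whenever it and its hypothesis are given the same $O$ solving SD.

▶ **Theorem A.1.** *SD is complete for the promise problems with statistical zero-knowledge proofs [28], since $(1/10)^2>1/200$. Both SD and its complement are in promise-AM [1, 12], so $\mathsf{SZK/poly}\subseteq\mathsf{NP/poly}\cap\mathsf{coNP/poly}$. Moreover, $\mathsf{BPP}^{\mathsf{SZK}}\subseteq\mathsf{AM}\cap\mathsf{coAM}$ [24].*

### A.3 Self-Reducibility and Other Tools

A function $f$ is *downward self-reducible* if $f_n$ is computable in polynomial time with an oracle for $f_{n-1}$. It is *self-correctible* if there are a constant $b$ and a probabilistic polynomial-time algorithm with the following property. For large $n$, given any oracle that agrees with $f_n$ on a $1-n^{-b}$ fraction of inputs, the algorithm computes $f_n$ on each input with probability at least $2/3$.

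▶ **Theorem A.2.** *Some PSPACE-complete function is both downward self-reducible and self-correctible [30]. Some EXP-complete function is self-correctible [4].*

▶ **Theorem A.3.** *If $\mathsf{EXP}\subseteq\mathsf{PSPACE/poly}$, then $\mathsf{EXP}=\mathsf{PSPACE}$ [18]. If $\mathsf{coNP}\subseteq\mathsf{NP/poly}$, then $\mathsf{PH}=\Sigma_3^p$ [31].*

▶ **Theorem A.4** (Expander walks [2]). *There are constant-degree graphs on $\{0,1\}^{2r}$, with neighbours computable in time $\mathrm{poly}(r)$, with the following property. A random walk of $N$ vertices from a uniform start avoids any given set of density at least $1/8$ with probability at most $(15/16)^N$.*
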